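\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Rr}{{\cal R}_{route}}
\newcommand{\Rc}{{\cal R}_{code}}
\newcommand{\N}{{\cal N}}
\newcommand{\X}{{\cal X}}
\newcommand{\Eo}{{\cal E}^{\circ}}

\begin{document}
\title{On network coding with generic link delays and small buffers: routing is asymptotically optimal in long unicast cascades with independent cross traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region of an acyclic network does not depend on its link delays if the nodes have unlimited buffers. With memory-free intermediate nodes, delays are known to destroy some scalar linear solutions. This leaves open how much rate is lost when codes may be nonlinear and time-varying and the terminals have unlimited memory. We answer this question for long cascades. Given any acyclic multiple-unicast network $\N$, we connect $L$ layers of copies of $\N$ so that the inputs of each copy have no upstream source in common. Without delays, the cascade supports the whole coding capacity region of $\N$. Now give the edges of $\N$ delays in $\{1,\dots,D\}$, and give each copy $M$ symbols of buffer. We prove that, for large $L$ and $D$ and for all but a fraction $\epsilon$ of the delay profiles, no code exceeds the routing region of $\N$ by more than a factor $1+\epsilon+O(M/D)$, where the implied constant depends on $\N$ and $\epsilon$. Buffers of order $D$ restore the full coding gain. The proof rests on a form of Little's law that holds for arbitrary codes on networks with independent cross traffic. We also obtain networks whose instantaneous version has a binary linear solution of rate one, while the memory-free unit-delay version has arbitrarily small capacity over every alphabet.
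\end{abstract}

\section{Introduction}
\label{sec1}

Network coding \cite{ACLY} achieves the min-cut rate for a single multicast session. With several unicast sessions in a directed network, it can beat routing by an unbounded factor \cite{HKL}. Such gains are usually derived for instantaneous networks, whose edges have no delay. The justification is that nodes can wait for late symbols, so that delays do not change the capacity \cite{Eff}. Waiting, however, requires buffers proportional to the differences between path delays.

For a single multicast session such buffers are unnecessary \cite{KoM,SJL}. Prasad and Rajan \cite{PrR} studied general demands. They compared the instantaneous version ${\cal G}_{inst}$ of an acyclic network with its unit-delay version ${\cal G}_{ud}$, keeping the intermediate nodes memory-free. They showed that a linear code keeps its invertibility when delays are introduced, but may fail to cancel interference. In their Example 1, ${\cal G}_{inst}$ has a scalar linear solution and ${\cal G}_{ud}$ has none.

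The failure of scalar linear codes does not determine the loss in rate. A source can repeat symbols so that the copies meet at the right moment. A sink can store interference and remove it later. Time-varying codes can align interference, which in suitable networks recovers half of the min-cut rate despite the delays \cite{BGPR}. Nonlinear codes might do better still. We therefore ask how much of the coding gain survives when the only restriction on a code is the size of the intermediate buffers.

We find that asymptotically none of it survives, if the delays are generic, the buffers are small compared with the delays, and every session crosses many copies of a network, meeting independent traffic in each. Table \ref{tab1} summarizes this.

\begin{table*}
\centering
\caption{Rates in long cascades with independent cross traffic. Sources and sinks have unlimited memory.}
\begin{tabular}{|l|l|l|}
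\hline
\textbf{Delays} & \textbf{Buffer per copy of $\N$} & \textbf{Achievable rates (Proposition \ref{prop2})}\\
\hline
None & None & The whole coding region of $\N$\\
\hline
Any profile bounded by $D$ & A constant multiple of $D$ & The whole coding region of $\N$\\
\hline
Any profile & None & The whole routing region of $\N$\\
\hline
Most profiles bounded by $D$, for large $D$ & $o(D)$ & Asymptotically nothing beyond the routing region\\
\hline
\end{tabular}
\label{tab1}
\end{table*}

Our results are listed below. Every converse holds for nonlinear, time-varying codes over any alphabet, with vanishing error and with the delays known in advance.
\begin{itemize}
\item For multiple-unicast networks made of cells with independent cross traffic, we prove a storage bound (Proposition \ref{prop1}). In particular, the sum over sessions of rate times minimum delay is at most the storage of the links and buffers, up to an explicit square-root term (Corollary \ref{cor1}).
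\item For every acyclic multiple-unicast network $\N$, we show that long cascades of $\N$ with independent cross traffic are asymptotically limited to the routing region, for most delay profiles bounded by $D$ and buffers of size $o(D)$ (Proposition \ref{prop2}). This is the main result.
\item For such cascades of the $k$-session butterfly, we determine the rate gained from a given amount of buffer to within a factor $k/(k-1)$, in the limit of many layers (Corollary \ref{cor2}). Consequently the capacity of ${\cal G}_{inst}$ can exceed that of the memory-free ${\cal G}_{ud}$ by an unbounded factor (Corollary \ref{cor3}).
\item For triangle-cast traffic no cascade is needed. On any acyclic network, routing asymptotically attains the sum capacity for most delay profiles and buffers of size $o(D)$ (Proposition \ref{prop3}).
\end{itemize}

Several earlier ideas enter the proofs. Decoding the messages one after another from a cut is the method of \cite{HKL,KrS,KTA}. The clock offsets in Section \ref{sec3} are a form of retiming \cite{LeS}. Connecting copies of a network so as to exclude shortcuts is in the spirit of \cite{BGS}. Long cascades were used in \cite{NFT} to expose the cost of finite processing for one session over noisy links. For routing, Corollary \ref{cor1} without its correction term is Little's law \cite{Lit}. The corresponding distance inequality is false for coding in general, even in undirected networks \cite{ZLL}. What is new here is a periodic cut in time which serves all the sessions of a cell at once, together with an accounting that spreads the benefit of terminal memory over all the cells.

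Section \ref{sec2} gives the model, and Section \ref{sec3} the storage bound. Section \ref{sec4} compares coding with routing, and Section \ref{sec5} lists the questions that remain. Proofs are collected in the appendices.

\section{Network codes with delays and finite buffers}
\label{sec2}

A network is a finite directed acyclic multigraph ${\cal G}({\cal V},{\cal E})$. Sources have no incoming edges and sinks have no outgoing edges. All other nodes are \textit{intermediate}. Edge $e$ has an integer capacity $c_e\geq1$ and an integer delay $d_e\geq0$. The vector $d$ is the \textit{delay profile}. Let $\Eo$ be the set of edges whose head is an intermediate node.

Each session $w$ has one source, one sink and a message $W_w$. The messages are independent and uniform. Except in Subsection \ref{triangle}, different sessions have different terminals.

A code uses an alphabet of any size $q\geq2$ and runs for $n$ slots. In each slot, $c_e$ symbols are sent on edge $e$, and they arrive $d_e$ slots later. The nodes operate as follows.
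\begin{itemize}
\item A source sends arbitrary functions of its messages.
\item An intermediate node $v$ has a state taking at most $q^{M_v}$ values. We call $M_v$ its \textit{buffer size}. In each slot, its outgoing symbols and its next state are functions of its current state and of the symbols arriving in that slot. These functions are arbitrary and may change from slot to slot.
\item A sink decodes from everything it receives in the $n$ slots.
\end{itemize}
The initial states and the initial contents of the edges are constants.

A rate vector $(R_w)$ is \textit{achievable} if it lies in the closure of the vectors for which there are codes with $n\to\infty$, at least $q^{nR_w}$ values of $W_w$, and error probability tending to zero. The alphabet may vary along the sequence. Randomized codes achieve nothing more, since their randomness can be fixed. The delays of edges entering sinks do not affect achievability. Entropies are taken to base $q$.

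The network ${\cal G}_{inst}$ has $d_e=0$ on all edges, and ${\cal G}_{ud}$ has $d_e=1$. Memory-free nodes have $M_v=0$.

For a network $\N$, let $\Rc(\N)$ be the usual vanishing-error capacity region of block codes without delays. Let $\Rr(\N)$ be the set of rate vectors of fractional multicommodity flows. Routing needs no buffers under any delay profile. Indeed, for rational path flows and a suitable alphabet, every path can be given its own bit positions on each of its edges in every slot. A node then forwards those bits as soon as they arrive.

\begin{example}
\label{exm1}
The $k$-session butterfly $\X_k$ has intermediate nodes $u_1,\dots,u_k,a,b,v_1,\dots,v_k$. Its edges, all of unit capacity, are
\[
s_i\to u_i\to a,\qquad a\to b,\qquad b\to v_i\to t_i,
\]
together with the side edges $u_j\to v_i$ for $j\neq i$. Session $i$ goes from $s_i$ to $t_i$. Every route uses $a\to b$, so routing gives $\sum_iR_i\leq1$. Without delays, $a$ sends the binary sum of its inputs and $v_i$ subtracts its side inputs. Every session then has rate one.

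With unit delays, the side inputs reach $v_i$ two slots early, and this code fails. Memory at the terminals still allows a gain. Take $k=2$ and split each symbol into two halves. Source $s_2$ puts new data in the first half and repeats it two slots later in the second half. Node $u_2$ sends the first half to $a$ and the second half to $v_1$. Node $a$ adds the new data to the first half of the symbol from $u_1$, and $v_1$ cancels it with the repeated copy. Node $v_2$ forwards the first half of each of its inputs, and $t_2$ subtracts one from the other after aligning them. This achieves the rates $(1,\frac12)$ with memory-free intermediate nodes.
\end{example}

\section{A storage bound for networks with delays}
\label{sec3}

\subsection{Periodic snapshots}

Let $\alpha>0$, and let $\lambda_e\geq0$ be edge lengths. We call $(\alpha,\lambda)$ \textit{admissible} if there are real offsets $\pi(v)$ such that
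\begin{equation}
\label{adm}
\lambda_e\equiv\alpha d_e+\pi(u)-\pi(v)\pmod 1
\end{equation}
for every edge $e$ from $u$ to $v$. Write $\langle x\rangle$ for the fractional part of $x$. For $\phi\in[0,1)$, the \textit{phase} of node $v$ in slot $\tau$ is
\[
\phi_v(\tau)=\langle\phi+\alpha\tau-\pi(v)\rangle .
\]
Phases belong to the analysis only, and the code does not depend on them.

Let $C$ be a set of non-source nodes. Here a sink is treated as having no state, with $M_v=0$. The \textit{snapshot} $K_C$ records, for every $v\in C$ and every slot $\tau$,
\begin{itemize}
\item the symbols arriving at $v$ on edge $e$, if $\phi_v(\tau)<\lambda_e$;
\item the state in which $v$ begins the slot, if $\phi_v(\tau)<\alpha$.
\end{itemize}
If $\lambda=\alpha d$ and $\pi=0$, this is the content of the links and buffers recorded once every $1/\alpha$ slots. Counting the recorded symbols and averaging over a uniform $\phi$ gives
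\begin{equation}
\label{size}
\mathbb{E}_\phi H(K_C)\leq n\Big(\sum_{head(e)\in C}c_e\lambda_e+\alpha\sum_{v\in C}M_v\Big).
\end{equation}

Divide the edges entering $C$ from outside into groups $F_1,\dots,F_k$, and choose $p_1,\dots,p_k\in[0,1]$. Let $\lambda(F_j,v)$ be the least length of a path which starts with an edge of $F_j$, stays in $C$ afterwards and ends at $v$. It is infinite if there is no such path. Put
\begin{equation}
\label{height}
h_i(v)=\min\Big\{1,\ \min_{j\geq i}\big(p_j+\lambda(F_j,v)\big)\Big\}.
\end{equation}

\begin{lemma}
\label{lemma1}
Fix $i$. Suppose we are given $K_C$, all symbols sent on $F_j$ for $j<i$, and, for $j\geq i$, the symbols sent on $F_j$ when the sender's phase is less than $p_j$. These data determine everything that a node $v\in C$ receives, stores or sends in the slots with $\phi_v(\tau)<h_i(v)$.
\end{lemma}
\textit{Proof:} See Appendix \ref{applemma1}.

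The snapshot does not depend on $i$ or on the numbers $p_j$. Its cost is therefore paid once, however many sessions use it.

\subsection{Networks with independent cross traffic}

Suppose the intermediate nodes are partitioned into \textit{cells}. An edge that does not lie inside a cell is a \textit{trunk}. We say that the network has \textit{independent cross traffic} if the following conditions hold.
\begin{enumerate}
\item Each trunk belongs to exactly one session. The trunks of session $w$ form a chain from its source, through distinct cells, to its sink. Within each of these cells, a directed path joins the entering trunk of $w$ to its leaving trunk.
\item The graph obtained by contracting every cell is acyclic. In this graph, no source is upstream of two different trunks entering the same cell.
\end{enumerate}
These are conditions on the graph alone. A trunk may carry any mixture of messages, and the cells may differ from one another.

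Write $C\in w$ if session $w$ passes through cell $C$, and let $k_C$ be the number of such sessions. Let $\kappa_w$ be the largest capacity of a trunk of $w$. For $C\in w$, let $\lambda(w,C)$ be the least length of a path which starts with the entering trunk of $w$, stays in $C$, and ends at the tail of its leaving trunk. Define $d(w,C)$ in the same way from the delays.

\begin{proposition}
\label{prop1}
In a multiple-unicast network with independent cross traffic, every achievable rate vector satisfies, for every admissible $(\alpha,\lambda)$,
\begin{multline}
\label{main}
\sum_wR_w\sum_{C\in w}\lambda(w,C)\leq\sum_{e\in\Eo}c_e\lambda_e+\alpha\sum_vM_v\\
+\frac12\sum_w\kappa_w\Big(1+\sum_{C\in w}k_C\,\lambda(w,C)^2\Big).
\end{multline}
\end{proposition}
\textit{Proof:} See Appendix \ref{appprop1}.

Take $\lambda=\alpha d$, divide by $\alpha$, and minimize over $\alpha$. This gives a form of Little's law that holds for every delay profile.

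\begin{corollary}
\label{cor1}
Under the assumptions of Proposition \ref{prop1},
\begin{multline*}
\sum_wR_w\sum_{C\in w}d(w,C)\leq\sum_{e\in\Eo}c_ed_e+\sum_vM_v\\
+\Big(\sum_w\kappa_w\Big)^{1/2}\Big(\sum_w\kappa_w\sum_{C\in w}k_C\,d(w,C)^2\Big)^{1/2}.
\end{multline*}
\end{corollary}

If every session crosses $L$ comparable cells, the left side is of order $L$ per session. The last term, which covers all that the terminals can gain from their memory, is only of order $\sqrt L$ per session.

\section{Relationship between coding and routing in networks with delays}
\label{sec4}

Condition (\ref{adm}) is imposed only modulo one. For a typical delay profile, we can therefore choose $\alpha$ so that $\lambda$ approximates any prescribed edge lengths.

\begin{lemma}
\label{lemma2}
Let $U_1,\dots,U_r$ be nonempty open subsets of $(\mathbb{R}/\mathbb{Z})^N$, and let $\epsilon>0$. There are $a_0$ and $D_0$ such that, for every $D\geq D_0$, all but a fraction $\epsilon$ of the vectors $d\in\{1,\dots,D\}^N$ have the following property. For each $j$, there is $\alpha\in(0,a_0/D)$ with $\alpha d\in U_j$ modulo one.
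\end{lemma}
\textit{Proof:} See Appendix \ref{applemma2}.

\subsection{Cascades of an arbitrary network}

Let $\N$ be an acyclic network with $k$ unicast sessions, each of whose sinks is reachable from its source. We assume that source $i$ and sink $i$ are each joined to an intermediate node by a single edge, and that these two edges have the same capacity $\kappa_i$. Any network can be brought into this form, without changing $\Rr$ or $\Rc$, by attaching new terminals through edges of large capacity.

The \textit{cascade} $\N^L$ has $L$ layers, each containing $m=k^{L-1}$ copies of $\N$. The copies are indexed by $(t,x)$ with $1\leq t\leq L$ and $x\in\mathbb{Z}_m$. For $t<L$, the $i^{th}$ sink edge of copy $(t,x)$ is identified with the $i^{th}$ source edge of copy
\[
\big(t+1,\ x+(i-1)k^{t-1}\big),
\]
and the two terminals are removed. The sources of the first layer and the sinks of the last layer remain. For each $i$ there are $m$ sessions of \textit{type} $i$, and each of them uses the $i^{th}$ input and output of one copy in every layer.

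With the copies as cells, $\N^L$ has independent cross traffic. Indeed, the first-layer copies upstream of input $i$ of copy $(t+1,x)$ have indices $x-(i-1)k^{t-1}-y$ with $0\leq y<k^{t-1}$. These sets are disjoint for different $i$, because $k^t\leq m$.

A delay profile on $\Eo(\N)$ is used in every copy. We say that $(R_1,\dots,R_k)$ is achievable in $\N^L$ if it is achievable with every session of type $i$ at rate $R_i$. Let $M$ be the total buffer size divided by the number of copies. The buffers may be distributed in any way.

\begin{proposition}
\label{prop2}
The following statements hold for every network $\N$ as above.
\begin{enumerate}
\item[(A)] There is a constant $B$, depending only on $\N$, with this property. For every $L$, every delay profile bounded by $D\geq0$ and every $\mu\in[0,1]$, the region
\[
(1-\mu)\Rr(\N)+\mu\Rc(\N)
\]
is achievable in $\N^L$ with $M\leq\mu BD$.
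\item[(B)] For every $\epsilon>0$ there are $L_0$, $D_0$ and $\Gamma$, depending only on $\N$ and $\epsilon$, with this property. Let $D\geq D_0$. For all but a fraction $\epsilon$ of the profiles in $\{1,\dots,D\}^{\Eo(\N)}$, and for all $L\geq L_0$ and $M\geq0$, every rate vector achievable in $\N^L$ lies in
\[
\Big(1+\epsilon+\Gamma\frac MD\Big)\Rr(\N).
\]
\end{enumerate}
\end{proposition}
\textit{Proof:} See Appendix \ref{appprop2}.

Setting $D=0$ in (A) shows that the instantaneous cascade supports all of $\Rc(\N)$ without buffers. By (B), under most delay profiles, keeping any fixed gain over routing in a long cascade requires buffers of order $D$.

\subsection{The loss in unit-delay networks}

For the butterfly of Example \ref{exm1}, the constants can be made explicit and no genericity is needed.

\begin{corollary}
\label{cor2}
In the cascade $\X_k^L$, let the edges $a\to b$ have delay $D\geq1$ and all other edges delay one. Let $0\leq M\leq k(D+1)$. The supremum $R^*$ of the common rates achievable with $M$ symbols of buffer per copy satisfies
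\begin{align*}
R^*&\geq\frac1k+\frac{k-1}{k}\cdot\frac{M}{k(D+1)},\\
R^*&\leq\frac1k+\frac{M}{k(D+1)}+\sqrt{\frac kL}.
\end{align*}
\end{corollary}
\textit{Proof:} See Appendix \ref{appcor2}.

The choice $D=1$, $M=0$ and $L=k^3$ gives a capacity version of \cite[Example 1]{PrR}, with an unbounded loss.

\begin{corollary}
\label{cor3}
For every $k\geq2$ there is an acyclic multiple-unicast network ${\cal G}$, with unit capacities and $k^{k^3}$ sessions, such that ${\cal G}_{inst}$ has a scalar linear solution of rate one over $\mathbb{F}_2$, while no code on ${\cal G}_{ud}$ with memory-free intermediate nodes achieves a common rate above $2/k$.
\end{corollary}

Example \ref{exm1} shows that a short cascade can beat routing without buffers. The next example shows that independent cross traffic is also needed for the conclusion of Proposition \ref{prop2}(B).

\begin{example}
\label{exm2}
Connect an even number of copies of $\X_2$ in series, so that the same two sessions meet in every copy. The side edges exchange the two streams in each copy. Using them alone achieves the rates $(1,1)$ with no buffers under any delays, although $(1,1)\notin\Rr(\X_2)$.
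\end{example}

\subsection{Triangle-cast traffic}
\label{triangle}

In the \textit{triangle-cast} problem \cite{CKKV}, there are sources $s_1,\dots,s_k$ and sinks $t_1,\dots,t_k$, with one session from $s_j$ to $t_i$ for every $j\geq i$. An edge set that separates all these pairs bounds the sum rate of any code \cite{CKKV}. With generic delays and small buffers, the fractional relaxation of this cut becomes a bound as well.

\begin{proposition}
\label{prop3}
Consider any acyclic network with triangle-cast traffic, and let $F$ be the largest sum rate of fractional routing. For every $\epsilon>0$ there are $D_0$ and $\Gamma$ such that, for $D\geq D_0$ and all but a fraction $\epsilon$ of the profiles in $\{1,\dots,D\}^{\cal E}$, the sum capacity lies between
\[
F\qquad\text{and}\qquad F+\epsilon+\frac{\Gamma}{D}\sum_vM_v .
\]
\end{proposition}
\textit{Proof:} See Appendix \ref{appprop3}.

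For instance, add a session from $s_2$ to $t_1$ in $\X_2$. Then $F=3/2$. This is attained by giving each session rate $1/2$, and is certified by length $1/2$ on the edges $s_2\to u_2$, $a\to b$ and $v_1\to t_1$. The instantaneous sum capacity is $2$.

\section{Concluding remarks}
\label{sec5}

In long cascades with independent cross traffic and generic delays, the gain from coding across unicast sessions has to be paid for with buffers proportional to the delays. Larger alphabets, nonlinear or time-varying operations, and memory at the terminals cannot replace these buffers.

Three questions remain. Our cascades have size exponential in their length, and we do not know whether the loss in Corollary \ref{cor3} can be polynomial in the size of the network. Our proofs cover only unicast sessions; for several multicast sessions, the natural guess is that only coding within each session survives. Finally, we have not estimated the constant $\Gamma$ in Propositions \ref{prop2} and \ref{prop3}.

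\appendices

\section{Proof of Lemma \ref{lemma1}}
\label{applemma1}
\begin{IEEEproof}
We use induction on the slot and, within a slot, on a topological order of the nodes. Let $v\in C$ and $\phi_v(\tau)<h_i(v)$. It suffices to determine the state in which $v$ begins slot $\tau$ and the symbols that it receives in that slot.

If $\phi_v(\tau)<\alpha$, the state is recorded in $K_C$. Otherwise
\[
\phi_v(\tau-1)=\phi_v(\tau)-\alpha<h_i(v),
\]
so the state is known by induction, or is the initial constant.

Now let $e$ be an edge from $u$ to $v$. If $\phi_v(\tau)<\lambda_e$, the symbols arriving on $e$ are recorded in $K_C$. If $\tau-d_e<1$, they are constants. In the remaining case, (\ref{adm}) gives
\begin{equation}
\label{back}
\phi_u(\tau-d_e)=\phi_v(\tau)-\lambda_e<h_i(v)-\lambda_e .
\end{equation}
There are three possibilities.
\begin{itemize}
\item If $u\in C$, then $h_i(v)\leq h_i(u)+\lambda_e$ by (\ref{height}). By (\ref{back}), the symbols were sent at a phase less than $h_i(u)$, so they are known by induction.
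\item If $e\in F_j$ with $j\geq i$, then $h_i(v)\leq p_j+\lambda_e$. The symbols were sent at a phase less than $p_j$, so they are given.
\item If $e\in F_j$ with $j<i$, all symbols on $e$ are given.
\end{itemize}
This completes the induction.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop1}}
\label{appprop1}
\begin{IEEEproof}
Fix a code with $n$ slots, rates $R_w$ and error probability at most $\eta$. For a trunk $f$, let $Y_f$ be the sequence sent on it. Let $A_f$ be the collection of messages whose sources are upstream of $f$ in the contracted graph. Then $Y_f$ is a function of $A_f$.

\textit{Step 1: Every trunk reveals the message of its session.}
Let $f$ be a trunk of session $w$. Let $Z$ consist of the sequences on the trunks of other sessions that enter the cells visited by $w$ after $f$. Everything received by the sink of $w$ is a function of $(Y_f,Z)$.

Every source upstream of $f$ is also upstream of each later trunk of $w$. By independent cross traffic, it is upstream of none of the trunks in $Z$. Hence $Z$ is independent of $(W_w,Y_f)$, and Fano's inequality gives
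\begin{equation}
\label{fano}
\begin{split}
I(W_w;Y_f)&=I(W_w;Y_f,Z)\\
&\geq b_w:=(1-\eta)nR_w-1 .
\end{split}
\end{equation}

\textit{Step 2: Certificates.}
Fix $\phi$. A \textit{certificate of level} $p\in[0,1]$ on a trunk $f$ of session $w$ is a function $G$ of $A_f$ that determines the symbols sent on $f$ when the sender's phase is less than $p$. Its \textit{value} is $I(W_w;G)$. A constant is a certificate of level $0$ and value $0$. By (\ref{fano}), a certificate of level $1$ has value at least $b_w$.

We can raise the level from $p$ to $p'$ by adjoining to $G$ the symbols sent at phases in $[p,p')$. The value grows by at most the number of adjoined symbols. Whenever the level reaches $1$, we \textit{restart}: we discard the certificate and continue from the constant certificate of level $0$. In this way the level can be \textit{advanced} by any amount $y\geq0$. For a uniform $\phi$, the expected number of symbols adjoined during this advance is at most $n\kappa_wy$.

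\textit{Step 3: Crossing a cell.}
Let a cell $C$ carry $k=k_C$ sessions. Suppose their entering trunks $f_1,\dots,f_k$ have certificates $G_1,\dots,G_k$, numbered so that the levels satisfy $p_1\leq\dots\leq p_k<1$. Write $W_i$ for the message of the $i^{th}$ of these sessions, $\omega_i$ for its length $\lambda(w,C)$, and $A_i=A_{f_i}$. The variables $A_1,\dots,A_k$ are independent. Put $G=(G_1,\dots,G_k)$, $A_{<i}=(A_1,\dots,A_{i-1})$ and
\[
G_i'=(G,A_{<i},K_C).
\]
This is a function of $(A_1,\dots,A_k)$, which is the collection of messages upstream of each trunk leaving $C$.

Apply Lemma \ref{lemma1} with $F_j=\{f_j\}$. It shows that $G_i'$ is a certificate on the leaving trunk of the $i^{th}$ session, of level
\begin{equation}
\label{newlevel}
p_i'=\min\{p_i+\omega_i,\ p_{i+1}\},\qquad p_{k+1}:=1 .
\end{equation}
The pair $(W_i,G_i)$ is a function of $A_i$. The other components of $(G,A_{<i})$ are functions of the other $A_j$. Therefore
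\begin{align*}
I(W_i;G_i')&=I(W_i;G_i)+I(W_i;K_C\mid G,A_{<i})\\
&\leq I(W_i;G_i)+I(A_i;K_C\mid G,A_{<i}).
\end{align*}
Summing over $i$ and using the chain rule,
\begin{equation}
\label{cell}
\sum_{i=1}^k\big(I(W_i;G_i')-I(W_i;G_i)\big)\leq H(K_C).
\end{equation}

\textit{Step 4: Passing through the network.}
Choose $\phi$, and one number $x_w$ for each session, independently and uniformly from $[0,1)$. These are parameters of the argument. All entropies are computed with them fixed, and we average over them afterwards.

On the first trunk of $w$, advance the constant certificate to level $x_w$. Then treat the cells in topological order. At each cell apply Step 3, and advance the certificate on the $i^{th}$ leaving trunk by the \textit{shortfall} $p_i+\omega_i-p_i'$. Each cell $C\in w$ thus moves the level of $w$ forward by exactly $\lambda(w,C)$, modulo one.

Put $\Lambda_w=\sum_{C\in w}\lambda(w,C)$. Session $w$ restarts $\lfloor x_w+\Lambda_w\rfloor$ times, and this number has expectation $\Lambda_w$. Each restart discards a value of at least $b_w$. Values begin at zero and are never negative. By (\ref{cell}),
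\begin{equation}
\label{account}
\sum_w\lfloor x_w+\Lambda_w\rfloor b_w\leq\sum_CH(K_C)+S,
\end{equation}
where $S$ is the total number of symbols adjoined in all the advances.

It remains to estimate $S$. The initial advance of a session has mean $1/2$. On entering a given cell, each of its sessions $w$ has a level $p_w$ equal to $x_w$ plus a constant, modulo one. These levels are therefore independent and uniform.

Let $\omega=\lambda(w,C)$. By (\ref{newlevel}), the shortfall of $w$ at $C$ is at most
\[
\big(\omega-(1-p_w)\big)^++\sum_{w'\neq w}\big(\omega-\langle p_{w'}-p_w\rangle\big)^+ ,
\]
where $w'$ ranges over the other sessions of $C$. Each of these $k_C$ terms has the form $(\omega-U)^+$ with $U$ uniform on $[0,1]$, and so has mean at most $\omega^2/2$. The levels and shortfalls do not depend on $\phi$. Step 2 now gives
\[
\mathbb{E}S\leq\frac n2\sum_w\kappa_w\Big(1+\sum_{C\in w}k_C\,\lambda(w,C)^2\Big).
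\]
Take expectations in (\ref{account}) and apply (\ref{size}) to every cell. Dividing by $n$, and letting $n\to\infty$ and $\eta\to0$, proves (\ref{main}).
\end{IEEEproof}

\section{Proof of Lemma \ref{lemma2}}
\label{applemma2}
\begin{IEEEproof}
Kronecker's theorem \cite[Ch.~XXIII]{HaW} states that if the coordinates of $\theta\in\mathbb{R}^N$ are linearly independent over $\mathbb{Q}$, then $\{a\theta:a>0\}$ is dense modulo one.

Let $\Theta(a_0)$ be the set of $\theta$ such that, for each $j$, some $a\in(0,a_0)$ has $a\theta\in U_j$ modulo one. This set is open and increases with $a_0$. By Kronecker's theorem, the union of these sets contains almost every $\theta$. Choose $a_0$ so that $\Theta(a_0)\cap[0,1]^N$ has measure greater than $1-\epsilon$.

For $d$ uniform on $\{1,\dots,D\}^N$, the distribution of $d/D$ converges weakly to the uniform distribution on the cube. Since $\Theta(a_0)$ is open, it contains $d/D$ with probability at least $1-\epsilon$ for all large $D$. For such $d$, take $\alpha=a/D$.
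\end{IEEEproof}

\section{Proof of Proposition \ref{prop2}}
\label{appprop2}
\begin{IEEEproof}
We first prove (A). By closure, we may assume that $\mu$ and the path flows are rational. Split every symbol into a routing part and a coding part, holding fractions $1-\mu$ and $\mu$ of its bits. The routing part carries the chosen flow in every copy and needs no buffers.

On the coding part, use a block code for $\N$ with error probability at most $\eta$. Take the alphabet large enough that one block, called a generation, occupies one slot on each edge. The tail of each trunk between two layers applies the decoder of the removed sink, followed by the encoder of the removed source.

Number the intermediate nodes of $\N$ as $1,\dots,\nu$ in topological order. The sources send generation $g$ in slot $g$. Node $j$ of a copy in layer $t$ processes it in slot $g+((t-1)\nu+j)D$. The trunks leaving layer $t$ send it in slot $g+t\nu D$. All inputs arrive in time, because no delay exceeds $D$. No symbol waits more than $\nu D$ slots at either end of an edge. Hence $\mu BD$ symbols of buffer per copy suffice, with $B=\nu\sum_ec_e$.

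In $n$ slots, all but a bounded number of $n$ generations are delivered. The error probability is at most $nmL\eta$. Let $n\to\infty$ and choose block codes with $\eta=o(1/n)$. This proves (A).

We now prove (B). The region $\Rr(\N)$ is a polytope. It is closed under decreasing coordinates within the nonnegative orthant, and it contains a strictly positive vector. Hence there is a finite set $Y$ of nonnegative vectors with
\[
\Rr(\N)=\Big\{R\geq0:\ \sum_iy_iR_i\leq1\ \text{ for all }y\in Y\Big\}.
\]
Fix $y\in Y$, and apply linear programming duality to the maximization of $\sum_iy_iR_i$ over path flows. We obtain lengths $\ell_e\geq0$ with $\sum_ec_e\ell_e\leq1$ such that every path from source $i$ to sink $i$ has length at least $y_i$. We may move the length of each sink edge to the corresponding source edge, which has the same capacity. Thus $\ell$ is supported on $\Eo=\Eo(\N)$.

Put $c=\sum_{e\in\Eo}c_e$ and $\kappa=\sum_i\kappa_i$. Choose $\delta\in(0,1]$ with $(1+2k\kappa)\delta\leq\epsilon/2$. Let $U_y$ be the image modulo one of the open box
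\begin{equation}
\label{box}
\delta\ell_e<\lambda_e<\delta\ell_e+\delta^2/c,\qquad e\in\Eo .
\end{equation}
Apply Lemma \ref{lemma2} to the sets $U_y$, $y\in Y$, and let $d$ be a profile with the property stated there.

For each $y$ there are then $\alpha<a_0/D$ and lengths $\lambda_e\equiv\alpha d_e$ satisfying (\ref{box}). Use these lengths in every copy, and give the final sink edges the lengths $\langle\alpha d_e\rangle$. The resulting pair is admissible with $\pi=0$. In each copy,
\[
\sum_{e\in\Eo}c_e\lambda_e\leq\delta+\delta^2\leq2\delta .
\]
Since all capacities are at least one, a session $w$ of type $i$ satisfies $\delta y_i\leq\lambda(w,C)\leq2\delta$ in each of its $L$ cells. Proposition \ref{prop1} gives
\begin{multline*}
mL\delta\sum_iy_iR_i\leq mL(\delta+\delta^2)+\alpha mLM\\
+\frac{m\kappa}{2}\big(1+4Lk\delta^2\big).
\end{multline*}
Dividing by $mL\delta$,
\[
\sum_iy_iR_i\leq1+(1+2k\kappa)\delta+\frac{\kappa}{2L\delta}+\frac{a_0}{\delta}\cdot\frac MD .
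\]
Take $L_0=\lceil\kappa/(\epsilon\delta)\rceil$ and $\Gamma=a_0/\delta$. For $L\geq L_0$, the right side is at most $1+\epsilon+\Gamma M/D$. This holds for every $y\in Y$, which proves (B).
\end{IEEEproof}

\section{Proof of Corollary \ref{cor2}}
\label{appcor2}
\begin{IEEEproof}
Put $\omega=(kL)^{-1/2}$ and $\alpha=\omega/(D+1)$. Give the sources offset zero. In layer $t$, set
\[
\pi(u_i)=\pi(b)=(2t-1)\alpha,\qquad\pi(a)=\pi(v_i)=2t\alpha .
\]
Give the sinks offset $(2L+1)\alpha$. Then (\ref{adm}) holds with $\lambda_e=\omega$ on the edges $a\to b$ and $\lambda_e=0$ elsewhere. Every $\lambda(w,C)$ equals $\omega$. For a common rate $R$, Proposition \ref{prop1} gives
\[
kmL\omega R\leq mL\omega+\alpha mLM+\frac{km}{2}(1+kL\omega^2).
\]
Dividing by $kmL\omega$ yields the upper bound.

For the lower bound, use a fraction $\mu=M/(k(D+1))$ of each symbol for the binary code of Example \ref{exm1}, approximating $\mu$ from below by rationals if necessary. Node $v_i$ stores the sum of its side inputs for $D+1$ slots, until the matching sum arrives from $b$. This takes $k\mu(D+1)=M$ symbols of buffer per copy. The rest of each symbol is used for routing, with the edge $a\to b$ shared equally. The common rate is $\mu+(1-\mu)/k$, as claimed.
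\end{IEEEproof}

\section{Proof of Proposition \ref{prop3}}
\label{appprop3}
\begin{IEEEproof}
Routing achieves $F$ without buffers. By linear programming duality, there are lengths $\ell_e\geq0$ with $\sum_ec_e\ell_e=F$ such that every path from $s_j$ to $t_i$ with $j\geq i$ has length at least one. By Lemma \ref{lemma2}, for large $D$ and all but a fraction $\epsilon$ of the profiles, there is an admissible pair with $\alpha<a_0/D$ and
\[
\ell_e<\lambda_e<\ell_e+\epsilon\Big/\sum_{e'}c_{e'}\qquad\text{for all }e.
\]
Fix a code with error probability at most $\eta$. Let $C$ be the set of all non-source nodes. By (\ref{size}), some $\phi$ satisfies
\[
H(K_C)\leq n\Big(F+\epsilon+\frac{a_0}{D}\sum_vM_v\Big).
\]
Apply Lemma \ref{lemma1} with $F_j$ the set of edges leaving $s_j$ and with all $p_j=0$. Then $h_i(t_i)=1$. So everything received by $t_i$ is determined by $K_C$ and the messages of $s_1,\dots,s_{i-1}$.

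Let $V_i$ be the collection of messages addressed to $t_i$. The messages of $s_1,\dots,s_{i-1}$ are all contained in $V_1,\dots,V_{i-1}$. Fano's inequality therefore gives
\[
I(V_i;K_C\mid V_1,\dots,V_{i-1})\geq(1-\eta)H(V_i)-1 .
\]
Summing over $i$, we obtain $(1-\eta)\sum_iH(V_i)\leq H(K_C)+k$. Divide by $n$, and let $n\to\infty$ and $\eta\to0$. This proves the proposition with $\Gamma=a_0$.
\end{IEEEproof}

\end{document}
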